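# A Sharp Threshold for Client-Level Stability in Exact Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy a federated learner must give up so that a client can usually be deleted without changing the model. Tao et al. (PVLDB 2024) formalize this requirement as client-level total variation (TV) stability with parameter $\rho_C$. For smooth non-convex losses with gradient diversity at most $\lambda$, they report an error floor that does not depend on $\rho_C$. We show that client-level stability has a sharp threshold at $\rho^*=1-1/\lambda$. Above it, gradient descent on a fixed random cohort reaches arbitrarily small error. Below it, every algorithm whose number of gradient queries is subexponential in the dimension has a positive error floor. This holds even if the algorithm queries every client and each client has unlimited data. For $M$ clients, smoothness $L$, initial gap $\Delta$ and fixed $\lambda$, the optimal squared gradient norm is
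$$\frac{L\Delta}{M}\Big(\frac1{\rho_C}-\frac1{\rho^*}\Big)$$
up to a factor $O(\log M)$. For nearly homogeneous clients we determine it up to a constant factor.

## 1 Introduction

A client that leaves a federation may ask for its influence to be removed. *Exact* unlearning requires the resulting state to have the law it would have had if the client had never joined. Retraining achieves this, so the aim is to retrain rarely. If each deletion changes the model with probability at most $\rho_C$, the law of the model must be $\rho_C$-TV-stable under the removal of a client.

Tao et al. [12] build the algorithm `FATS` on this principle. With $M$ clients, $N$ samples per client and sample-level stability $\rho_S$, they state a squared gradient norm of $O(1/\sqrt{\rho_SMN})$ under bounded gradient diversity. Their Remark 2(II) concludes that, given enough local data, strong client-level stability costs no accuracy. We ask when any efficient algorithm can have this property. Three features of the problem make a lower bound difficult.

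(I) A stable algorithm may query every client and then mask their influence, for example with noise. Counting the clients it contacts is therefore not enough.

(II) Bounded gradient diversity forces the clients to agree. When $\lambda$ is near $1$, most clients report almost the same gradient at each point.

(III) Deleting a client does not change the set of common stationary points (Remark 1). A perfectly stable answer exists, and we must show that it cannot be found.

**Our Contributions.** Let $\rho^*=1-1/\lambda$.

(I) For $1/M\le\rho_C\le\rho^*-2/M$, we prove that every $\rho_C$-TV-stable algorithm has worst-case error
$$\Omega\left(\frac{(1-\rho_C)^2}{\log M}\cdot\frac{L\Delta}{M}\Big(\frac1{\rho_C}-\frac1{\rho^*}\Big)\right).$$
The bound holds once the dimension $d$ exceeds a polynomial in $M$, against $\exp(d/\mathrm{poly}(M))$ queries. It holds for every $N$ and $\rho_S$, and places no restriction on communication or memory. This is our main result.

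(II) We give a simple algorithm with exact unlearning whose error tends to zero when $\rho_C\ge\rho^*+1/M$. The threshold is thus located within a window of three clients.

(III) Below the threshold, the same algorithm matches the lower bound up to $O(\log M)$ for fixed $\lambda$. It matches up to a constant when $\lambda-1\le M^{-\Omega(1)}$, so the logarithm in (I) cannot be removed in general.

## 2 Related Work

**Machine unlearning.** Ullah et al. [13] introduced TV stability as a route to exact unlearning and proved lower bounds on convex excess risk. Tao et al. [12], the closest work, defined the client-level version and gave upper bounds. Yin et al. [17] extend the approach to sample deletion in zeroth-order federated optimization. Recent lower bounds concern TV-stable reinforcement learning [10] and approximate unlearning with strongly convex losses [11]. We know of no published lower bound for client-level TV stability under bounded gradient diversity.

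**Gradient diversity.** This condition is standard in federated optimization [7, 8] and is also called strong growth. Under it, stochastic gradient descent has error $O(\lambda L\Delta/R)$ after $R$ steps [14]. One branch of our algorithm is that method.

**Lower bounds for private optimization.** Arora et al. [2] bound private stationarity by reduction from mean estimation. Asi et al. [3] prove lower bounds under interpolation, which does not by itself bound gradient diversity. Both arguments are information-theoretic. Menart and Nikolov [9] prove query lower bounds for convex optimization through private oracles, whereas we constrain only the output.

Our proof borrows three ideas. Hiding directions by a random rotation is standard in oracle complexity [1, 5, 16]. Contradicting stability by tracing an output to its contributors follows Dwork et al. [6]. The support argument in Lemma 2 is the primal-dual witness method for the Lasso [15]. The new ingredient is a construction that makes almost identical clients traceable while keeping the diversity bound, with its exact constant, at every point.

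## 3 Preliminaries

### 3.1 Federated Learning

Client $k\in[M]$ has local empirical risk $F_k:\mathbb R^d\to\mathbb R$, and $F=\frac1M\sum_kF_k$. We write $\mathcal D=(F_1,\dots,F_M)$, and $\mathcal D^{-i}$ for $\mathcal D$ without client $i$. The *error* of an output $\hat\theta$ is $\mathbb E\|\nabla F(\hat\theta)\|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Smoothness and initial gap).** Each $F_k$ is $L$-smooth, $F$ attains its minimum $F^*$, and $F(0)-F^*\le\Delta$.

**Assumption 2 (Bounded gradient diversity).** For every $\theta$, $\frac1M\sum_k\|\nabla F_k(\theta)\|^2\le\lambda\|\nabla F(\theta)\|^2$. Equivalently,
$$V(\theta):=\frac1M\sum_k\|\nabla F_k(\theta)-\nabla F(\theta)\|^2\le(\lambda-1)\|\nabla F(\theta)\|^2 .$$

In [12] the diversity bound is imposed along the local iterates of `FATS`. To compare arbitrary algorithms, we use the standard version above. In our hard instance all $N$ samples of client $k$ have loss $F_k$. Hence the per-sample smoothness assumption of [12] holds and the local variance is zero.

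### 3.2 Federated Unlearning via TV-Stability

A learning algorithm $\mathcal L$ returns a model and an internal state. As in [12], its hyperparameters are chosen for $M$ clients and are kept after a deletion.

**Definition 1 (Exact unlearning).** A pair $(\mathcal L,\mathcal U)$ achieves client-level exact unlearning if $\mathcal U(\mathcal L(\mathcal D),i)$ and $\mathcal L(\mathcal D^{-i})$ have the same law for all $\mathcal D$ and $i$.

**Definition 2 (TV-stability).** $\mathcal L$ is $\rho_C$-TV-stable if $\operatorname{TV}(\mathcal L(\mathcal D),\mathcal L(\mathcal D^{-i}))\le\rho_C$ for all $\mathcal D$ and $i$.

Our lower bound uses this inequality only for the output model, and only when $\mathcal D$ satisfies Assumptions 1 and 2.

### 3.3 Query Model

A *$Q$-query algorithm* is a randomized algorithm that accesses the data through at most $Q$ adaptive queries. A query names a present client $k$ and any $\theta\in\mathbb R^d$, and returns $F_k(\theta)$ and $\nabla F_k(\theta)$. All other computation is free. This covers local steps, variance reduction, clipping and noise addition.

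**Definition 3 (Error floor).** Fix $M,L,\Delta,\lambda$. Consider families of $\rho_C$-TV-stable algorithms, one for each dimension $d$, that make $2^{o(d)}$ queries. The floor $\mathcal E(\rho_C)$ is the infimum over such families of the worst error over all $d$ and all instances satisfying Assumptions 1 and 2.

## 4 Our Constructions

### 4.1 The Hard Instance

Fix an integer $1\le t<M$. Each client has a secret direction, its *flag*, and the gradient is small only where at least $t$ flags are raised. When the flags in a set $A$ with $|A|<t$ are fully raised, the clients in $A$ have zero gradient. The other clients supply nearly identical descent directions. Their small differences are amplified through $O(\log M)$ levels until they become the orthogonal flags. The amplifier never reveals the flag of an absent client.

Set
$$J=1+\lceil\log_2(1600M^2)\rceil,\qquad s=\frac1{\sqrt{J+1}},\qquad\tau=\frac{s}{40\sqrt M}.$$
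Let $\kappa_j=2^{J-1-j}/M$ for $0\le j<J$, and $\kappa_J=0$. Then $1600M\le\kappa_0\le3200M$. Split $\theta=(w,y)$ into two blocks of dimension at least $\lfloor d/2\rfloor\ge JM$. We regard vectors in either block as vectors in $\mathbb R^d$.

**STEP 1: Flags.** Draw a uniformly random orthonormal family $v_1,\dots,v_M$ in the $w$-block, and write $x_k=\langle v_k,w\rangle$. Let $I_0=[-\tau,\tau]$, $I_1=[2+\tau,\infty)$ and $e(u)=\min\{1,\operatorname{dist}(u,I_0\cup I_1)\}$. Define
$$\psi(u)=\int_0^{\max(u,0)}e,\qquad\phi(u)=\int_{\min(u,0)}^0e,\qquad\Phi(u)=\int_0^u\min\{1,(2-a/t)_+\}\,da .$$
With $\Psi=\sum_k\psi(x_k)$, all clients share the potential
$$U(\theta)=\sum_k\phi(x_k)-\Phi(\Psi)+\tfrac12(\|y\|-1)_+^2 .$$
For $A\subseteq[M]$, let $r_A(\theta)$ be the distance from $\theta$ to the convex set
$$\{\theta:\ x_k\in I_1\text{ for }k\in A,\ \ x_k\in I_0\text{ for }k\notin A,\ \ \|y\|\le1\}.$$
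These sets are at distance at least $2$ from one another, so at most one $A$ has $r_A(\theta)<1$.

**STEP 2: Amplifiers.** For each $A$ with $|A|<t$, take vectors $z_{j,k}$ in the $y$-block, for $0\le j<J$ and $k\notin A$, with
$$\langle z_{j,k},z_{j',l}\rangle=\mathbf 1\{j=j'\}\,\big(\mathbf 1\{k=l\}+\kappa_j\big).$$
Rotate this family uniformly at random within the block, independently for each $A$. We suppress its dependence on $A$. Put $z_{J,k}=v_k$ and $\hat z_k=z_{0,k}/\|z_{0,k}\|$.

For $a\in\mathbb R^{[M]\setminus A}$, let $Z_ja=\sum_ka_kz_{j,k}$. Then $\|Z_ja\|^2=\|a\|^2+\kappa_j(\sum_ka_k)^2$, so
$$\tfrac12\|Z_{j-1}a\|^2\le\|Z_ja\|^2\le\|Z_{j-1}a\|^2\qquad(1\le j\le J).\tag{1}$$
For $j=J$ this uses $(\sum_ka_k)^2\le M\|a\|^2$.

For $\alpha=(\alpha_0,\dots,\alpha_J)$, write $Z\alpha=\sum_jZ_j\alpha_j$. For $k\notin A$, define
$$h_{A,k}(\theta)=\max_{\substack{\alpha\ge0\\ \|Z_j\alpha_j\|\le s\ \forall j}}\Big\{\big\langle\theta+\tfrac s4\hat z_k,Z\alpha\big\rangle-\tfrac12\|Z\alpha\|^2+\tfrac14\sum_{j=1}^J\langle Z_j\alpha_{j-1},Z_j\alpha_j\rangle-\tau\|\alpha\|_1\Big\}\tag{2}$$
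and $H_{A,k}(\theta)=\frac12\|y\|^2-h_{A,k}(\theta)$.

**STEP 3: Client losses.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $\chi_A=\chi(r_A^2)$ and
$$\tilde F_k=U+\delta\sum_{A:\ |A|<t,\ k\notin A}\chi_AH_{A,k}.$$
To prevent queries of huge norm from detecting flags, let $\pi(w)=\chi(\|w\|^2/(16B^2))\,w$ and set
$$F_k(w,y)=\tilde F_k(\pi(w),y)+\tfrac12(\|w\|-B)_+^2 .$$
Here $\delta$ is a small absolute constant and $B/M\ge3$ is a large one, both fixed in Appendix A.1. Note that $\pi(w)=w$ for $\|w\|\le2B$, and $\|\pi(w)\|\le3B$ always. Flag $k$ is *raised* at $\theta$ if $\langle v_k,\pi(w)\rangle>\tau$.

### 4.2 Learning and Unlearning Algorithms

Assume $1<\lambda<M$ and $1/M\le\rho_C<1$. Set
$$m=\rho_CM,\qquad m^*=\lfloor\rho^*M\rfloor+1,\qquad K=\max\{m^*,\lfloor m\rfloor\}\le M-1,$$
$$R=\lfloor\min\{m,m^*/2\}\rfloor,\qquad q=\min\{1,2(1-m/m^*)_+\}.$$
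If $q>0$, then $m^*\ge2$ and so $R\ge1$. If $\lambda-1>1/160$, set $E=1$ and $\eta=1/(\lambda L)$. Otherwise set $E=\lfloor\log_4\frac1{40(\lambda-1)}\rfloor$ and $\eta=1/L$.

> **Algorithm 1 (Learning, with horizon $T$).**
> 1. Start at $\theta=0$. Choose *relay mode* with probability $q$, and *cohort mode* otherwise.
> 2. In relay mode, run $R$ rounds. In each round, draw a client independently and uniformly, and take $E$ gradient steps of size $\eta$ on its loss.
> 3. In cohort mode, draw one uniform set of $K$ clients. Take $T$ gradient steps of size $1/L$ on their average loss.
> 4. Output a uniformly random iterate among those at which a step began. Store the mode and the drawn clients.

> **Algorithm 2 (Unlearning client $i$).**
> If $i$ was not drawn, do nothing. Otherwise, rerun Algorithm 1 on $\mathcal D^{-i}$ in the stored mode, with fresh randomness.

## 5 Main Results

### 5.1 Lower Bound

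We first show that the instance is admissible and that a small gradient requires $t$ raised flags. We then show that an absent client's flag cannot be raised.

**Lemma 1.** For every choice of the secret vectors, the following hold.

(a) Each $F_k$ is $C$-smooth, $F$ attains its minimum, and $F(0)-F^*\le4t$.

(b) Assumption 2 holds with $\lambda=M/(M-t)$.

(c) If fewer than $t$ flags are raised at $\theta$, then $\|\nabla F(\theta)\|^2\ge c\,(1-\frac{t-1}M)^2/\log M$.

**Lemma 2.** Let $d\ge CM^6(M+\log Q)$ and $i\in[M]$. Any $Q$-query algorithm run on $\mathcal D^{-i}$ outputs a point with flag $i$ raised with probability at most $1/(2M)$. The probability is over the secret vectors and the algorithm's coins.

The proofs are in Appendices A.1 and A.4. By stability, flag $i$ is then raised with probability at most $\rho_C+1/(2M)$ even when client $i$ is present. This gives our main theorem, proved in Appendix A.5.

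**Theorem 1.** Let $\lambda>1$, $1/M\le\rho_C\le\rho^*-2/M$ and $d\ge CM^6(M+\log Q)$. For every $\rho_C$-TV-stable $Q$-query algorithm, there is an instance on $\mathbb R^d$ satisfying Assumptions 1 and 2 on which
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ \ge\ \frac{c\,(1-\rho_C)^2}{\log M}\cdot\frac{L\Delta}{M}\Big(\frac1{\rho_C}-\frac1{\rho^*}\Big).$$

**Remark 1.** The obstruction is computational. Suppose $\lambda<M$ and all local gradients except possibly $g=\nabla F_i(\theta)$ vanish at $\theta$. Assumption 2 gives $\|g\|^2/M\le\lambda\|g\|^2/M^2$, so $g=0$. Thus $\mathcal D$ and $\mathcal D^{-i}$ have the same set of common stationary points, which contains the minimizers of $F$. An algorithm that saw the entire functions could return a canonical element of this set. It would have zero error and zero TV distance on every pair used in our proof.

### 5.2 Upper Bound and the Threshold

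We analyze the two modes separately and then combine them. The proofs are in Appendix B.

**Lemma 3.** Under Assumptions 1 and 2, relay mode has error at most $\frac{CL\Delta}{R\log(1/\rho^*)}$. Cohort mode has error at most $\frac{2KL\Delta}{\lambda(K-\rho^*M)T}$.

**Theorem 2.** Algorithms 1 and 2 achieve client-level exact unlearning and recompute with probability at most $\rho_C$. In particular, Algorithm 1 is $\rho_C$-TV-stable. It makes at most $\max\{RE,KT\}$ queries. Under Assumptions 1 and 2,
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{CL\Delta}{\log(1/\rho^*)}\Big(\frac1{\rho_CM}-\frac1{m^*}\Big)_++\frac{2KL\Delta}{\lambda(K-\rho^*M)T}.$$

**Corollary 1.** Let $1<\lambda<M$. If $\rho_C\ge\rho^*+1/M$, then $\mathcal E(\rho_C)=0$. If $1/M\le\rho_C\le\rho^*-2/M$, then
$$\frac{c\,(1-\rho_C)^2}{\log M}\ \le\ \frac{\mathcal E(\rho_C)}{\frac{L\Delta}{M}\big(\frac1{\rho_C}-\frac1{\rho^*}\big)}\ \le\ \frac{C}{\log(1/\rho^*)}.$$
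If in addition $\lambda-1\le M^{-a}$ for a constant $a>0$, then
$$\mathcal E(\rho_C)=\Theta\left(\frac{L\Delta}{M\log M}\Big(\frac1{\rho_C}-\frac1{\rho^*}\Big)\right).$$

**Remark 2.** These results show how far the guarantee of `FATS` can be improved.

(I) `FATS` samples $K'=\rho_CEM/T$ clients per round, in the notation of [12]. The second term in its Theorem 2 equals $L\Delta K'(K'+1)/(\rho_CM)$. It is treated there as a vanishing term, but $K'\ge1$ keeps it at least $2L\Delta/(\rho_CM)$.

(II) For $\rho_C\le\rho^*/2$ in the range of Theorem 1, this term is necessary up to $O(\log M)$ for every query-efficient algorithm. More local data does not help, since our instance has zero local variance.

(III) Above the threshold the term disappears. It suffices to reuse one cohort, since stability is spent on distinct clients and repeated contact with them is free.

## 6 Conclusions

We showed that, for query-efficient algorithms, client-level TV stability is compatible with vanishing error when $\rho_C$ exceeds $1-1/\lambda$, and incompatible with it below that value, up to a window of width $3/M$. We also determined the floor below the threshold, up to a logarithm for fixed $\lambda$ and up to a constant for nearly homogeneous clients.

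The bounds still differ by a polynomial in $\lambda$ when $\lambda$ is large, and we have not optimized the dimension. Our lower bound concerns how often the model must change. It does not exclude schemes that change the model at every deletion but do so cheaply.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846.

[3] H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. arXiv:2210.17070.

[4] K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

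[6] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

[7] F. Haddadpour, M. Mahdavi. On the convergence of local descent methods in federated learning. arXiv:1910.14425.

[8] T. Li, A. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

[9] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

[10] T. Nguyen-Tang, R. Arora. Exact unlearning in reinforcement learning. arXiv:2606.04182.

[11] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.

[12] Y. Tao, C.-L. Wang, M. Pan, D. Yu, X. Cheng, D. Wang. Communication efficient and provable federated unlearning. *PVLDB* 17(5), 2024.

[13] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.

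[14] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

[15] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 2009.

[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[17] W. Yin, Y. Yao, F. Dressler, D. Wang, Y. Tao. Efficient exact unlearning for federated zeroth-order optimization. arXiv:2610.35211.

## A Omitted Proofs for the Lower Bound

### A.1 Proof of Lemma 1

Let $\xi=\kappa_0^{-1/2}\le1/(40\sqrt M)$, and define $r\ge0$ by
$$r(\theta)^2=\sum_ke(x_k)^2+(\|y\|-1)_+^2 .$$
If $r_A<1$, then $r=r_A$. Conversely, if $r<1$, then $r=r_A$ for exactly one $A$. Wherever $\Psi\le t$ we have $\Phi'(\Psi)=1$, and hence
$$\nabla U=\Big(-\sum_ke(x_k)v_k,\ \ (\|y\|-1)_+\frac y{\|y\|}\Big),\qquad\|\nabla U\|=r.\tag{3}$$

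We use two claims, proved below. In both, $|A|<t$ and $k,l\notin A$.

**Claim 1.** $H_{A,k}$ is $3$-smooth, and $\nabla H_{A,k}(\theta)=(0,y)-Z\alpha$, where $\alpha$ maximizes (2) and $\|Z\alpha\|\le1$. Both $|H_{A,k}-H_{A,l}|$ and $\|\nabla H_{A,k}-\nabla H_{A,l}\|$ are at most $s\xi$. Where $r_A<1$, we have $|H_{A,k}|\le4$ and $\|\nabla H_{A,k}\|\le3$.

**Claim 2.** Where $r_A<1$,
$$\|\nabla U\|=r_A,\qquad\langle\nabla U,\nabla H_{A,k}\rangle\ge0,\qquad r_A+\|\nabla H_{A,k}\|\ge s/8 .$$

The squared distance to a convex set is $2$-smooth, so $\chi_A$ has a bounded, Lipschitz gradient with absolute constants. By Claim 1, there is an absolute $C_0\ge1$ such that $g_k:=\nabla(\chi_AH_{A,k})$ is $C_0$-Lipschitz and satisfies
$$\|g_k\|\le C_0,\qquad\|g_k-g_l\|\le C_0\xi .$$
Set $\delta=1/(4C_0)$.

**Part (a).** We have $0\le\psi\le1$ and $(\psi')^2\le2\psi$, so $\|\nabla\Psi\|^2\le2\Psi$. The function $\Phi'$ is $(1/t)$-Lipschitz and vanishes beyond $2t$. Thus $\Phi(\Psi)$ is $5$-smooth. The supports of the $\chi_A$ are disjoint, so $\tilde F_k$ is $C$-smooth. Also $\|\nabla_w\tilde F_k\|\le2\sqrt M$. The Jacobian of $\pi$ has norm $O(1)$ and is $O(1/B)$-Lipschitz. Since $B\ge M$, $F_k$ is $C$-smooth.

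Finally, $F$ is coercive, $F(0)\le1$ and $F\ge-3t/2-1$. This proves (a).

**Parts (b) and (c) for $\tilde F_k$.** Let $\tilde F$ be the average of the $\tilde F_k$, and $\tilde V$ the variance of their gradients. If no $A$ with $|A|<t$ has $r_A<1$, then $\tilde V=0$. Otherwise fix that $A$, put $p=|A|/M$, and let $\bar g$ be the average of $g_k$ over $k\notin A$. Then
$$\nabla\tilde F=\nabla U+\delta(1-p)\bar g,\qquad\tilde V=\delta^2p(1-p)\|\bar g\|^2+\frac{\delta^2}M\sum_{k\notin A}\|g_k-\bar g\|^2 .$$

*Case 1: $r_A\le1/2$.* Here $g_k=\nabla H_{A,k}$, so $\|g_k-\bar g\|\le s\xi\le s/40$. Claim 2 gives $r_A+\|\bar g\|\ge s/10$ and
$$\|\nabla\tilde F\|^2\ge r_A^2+\delta^2(1-p)^2\|\bar g\|^2\ge\frac{\delta^2(1-p)^2s^2}{200}.\tag{4}$$
We bound the first term of $\tilde V$ using the first inequality in (4), and the second term using the second. This gives
$$\tilde V\le\frac{p+200\xi^2}{1-p}\,\|\nabla\tilde F\|^2 .$$

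*Case 2: $r_A>1/2$.* Here $\|\nabla\tilde F\|\ge1/2-\delta C_0=1/4$. Therefore $\tilde V\le(p+\xi^2)/16\le(p+\xi^2)\|\nabla\tilde F\|^2$.

Since $200\xi^2\le1/M$ and $|A|\le t-1$, at every point we have
$$\tilde V\le\frac t{M-t+1}\,\|\nabla\tilde F\|^2.\tag{5}$$

Now suppose fewer than $t$ of the $x_k$ exceed $\tau$. Then $\Psi\le t-1$, so (3) holds. If $r>1/2$, then $\|\nabla\tilde F\|\ge1/4$. Otherwise $r=r_A\le1/2$ for a set with $|A|<t$, and (4) applies. As $s^2\ge c/\log M$, the bound in (c) holds for $\tilde F$.

**Passing to $F_k$.** If $\|w\|\ge2B$, then $\|\nabla F\|\ge B-O(\sqrt M)$ and $V=O(1)$. Both (b) and (c) hold there once $B/M$ is a large enough constant.

If $\|w\|<2B$, then $V=\tilde V$ and $\nabla F=\nabla\tilde F+a(w,0)$, where $a\ge0$, and $a=0$ unless $\|w\|>B$. The function $\tilde F$ depends on $w$ only through $x$. Its partial derivative in $x_l$ is $0$ when $x_l>3$ and is $-1$ when $x_l<-3$. Hence, for $\|w\|>B\ge3M$,
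$$\langle\nabla\tilde F,(w,0)\rangle=\sum_lx_l\,\partial_{x_l}\tilde F\ \ge\ -3\sqrt M\,\|\nabla\tilde F\|\ \ge\ -\frac{\|w\|\,\|\nabla\tilde F\|}{\sqrt M}.$$
Expanding the square and minimizing over $a$ gives $\|\nabla F\|^2\ge(1-1/M)\|\nabla\tilde F\|^2$. This proves (c). With (5), it also gives
$$V\le\frac t{M-t+1}\cdot\frac M{M-1}\,\|\nabla F\|^2\le\frac t{M-t}\,\|\nabla F\|^2,$$
which is (b). ∎

### A.2 Proof of Claim 1

The levels are mutually orthogonal and $Z$ is injective. For every real $\alpha$, (1) gives
$$\Big|\sum_{j=1}^J\langle Z_j\alpha_{j-1},Z_j\alpha_j\rangle\Big|\le\sum_{j=1}^J\|Z_{j-1}\alpha_{j-1}\|\,\|Z_j\alpha_j\|\le\|Z\alpha\|^2 .$$
Thus $h_{A,k}(\theta)=f^*(\theta+\frac s4\hat z_k)$, where $f^*$ is the convex conjugate of a $\frac12$-strongly convex function $f$ of $Z\alpha$. The function $f$ does not depend on $k$, and $f\ge f(0)=0$. Its domain is compact, convex and contained in the unit ball, because $(J+1)s^2=1$.

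It follows that $f^*$ is nonnegative, $1$-Lipschitz and $2$-smooth, that $f^*(0)=0$, and that its gradient is the maximizer $Z\alpha$. Since $\|\hat z_k-\hat z_l\|^2\le2/(1+\kappa_0)$, the shifts for two clients differ by at most $s\xi/2$. This proves both comparisons.

The function $h_{A,k}$ depends only on $y$ and $(x_l)_{l\notin A}$. Where $r_A<1$, each of these vectors has norm at most $2$. Hence $0\le h_{A,k}\le4$, and the remaining bounds follow. ∎

### A.3 Proof of Claim 2

Where $r_A<1$, we have $\Psi\le|A|+r_A^2/2<t$, so (3) applies. Write $g=\nabla H_{A,k}=(0,y)-Z\alpha$. Since $\alpha\ge0$ and $\|Z\alpha\|\le1$,
$$\langle\nabla U,g\rangle\ge\sum_{l\notin A}e(x_l)\alpha_{J,l}+(\|y\|-1)_+^2\ge0 .$$

We turn to the last inequality. If $\|Z_J\alpha_J\|=s$, the $w$-block of $g$ has norm $s$ and we are done. Otherwise, let $j$ be the first level with $\|Z_j\alpha_j\|<s$. Let $a$ be the $k$-th standard basis vector if $j=0$, and $a=\alpha_{j-1}$ if $j\ge1$.

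Increasing $\alpha_j$ slightly in direction $a$ is feasible, so the derivative of the objective in (2) in this direction is at most zero. That derivative consists of $\langle\theta-Z\alpha,Z_ja\rangle$ and the following terms.

- The shift (if $j=0$) or the coupling to level $j-1$ (if $j\ge1$) contributes at least $\frac s{4\sqrt2}\|Z_ja\|$. For $j\ge1$ this follows from (1) and $\|Z_{j-1}a\|=s$.
- The coupling to level $j+1$, if present, contributes a nonnegative amount.
- The penalty contributes $-\tau\|a\|_1\ge-\tau\sqrt M\|Z_ja\|=-\frac s{40}\|Z_ja\|$.

With $u=Z_ja/\|Z_ja\|$, we obtain
$$\langle Z\alpha-\theta,u\rangle\ge\frac s{4\sqrt2}-\frac s{40}.$$
If $j<J$, the left side equals $-\langle g,u\rangle\le\|g\|$. If $j=J$, it equals $-\langle g,u\rangle-\langle w,u\rangle$. In that case $u$ is a nonnegative combination of the $v_l$ with $l\notin A$, and $x_l\ge-\tau-\operatorname{dist}(x_l,I_0)$. Thus $-\langle w,u\rangle\le s/40+r_A$.

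In both cases, $\|g\|+r_A\ge s\big(\frac1{4\sqrt2}-\frac1{20}\big)\ge s/8$. ∎

### A.4 Proof of Lemma 2

Condition on all secret vectors whose client index differs from $i$. For $k\ne i$, define $F_k^\circ$ in the same way as $F_k$, with three changes: replace $x_i$ by $0$, omit the sets $A$ containing $i$, and require $\alpha_{j,i}=0$ for all $j$ in (2). The functions $F_k^\circ$ are determined by the conditioning. We show that the algorithm is unlikely to distinguish them from the $F_k$.

**The hidden directions.** Fix $A$ with $|A|<t$ and $i\notin A$, and let $S=[M]\setminus(A\cup\{i\})$. This set is nonempty because $t<M$. Define
$$\beta_j=\frac{\kappa_j}{1+\kappa_j|S|},\qquad n_j^A=z_{j,i}-\beta_j\sum_{l\in S}z_{j,l}.$$
By the prescribed inner products, $n_j^A$ is orthogonal to $\mathcal V=\operatorname{span}\{z_{j',l}:0\le j'\le J,\ l\in S\}$. Moreover, $\|n_j^A\|^2=1+\beta_j\le2$ and $n_J^A=v_i$.

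**The maximizer ignores client $i$.** Fix $k\in S$, and suppose that
$$\langle n_j^A,\theta\rangle\le\frac{\tau}{1+\kappa_j|S|}\qquad\text{for all }0\le j\le J.\tag{6}$$
We claim that requiring $\alpha_{j,i}=0$ does not change the maximum in (2).

Let $\alpha$ solve the restricted problem. Slater's condition holds, so there are KKT multipliers $\nu_j\ge0$ for the constraints $\frac12\|Z_j\alpha_j\|^2\le\frac12s^2$. Put $\alpha_{-1}=\alpha_{J+1}=0$ and $\kappa_{J+1}=0$. For every $l\notin A$, the derivative of the Lagrangian in $\alpha_{j,l}$ is $\langle z_{j,l},u_j\rangle-\tau_j$, where
$$u_j=\theta+\tfrac s4\hat z_k-(1+\nu_j)Z_j\alpha_j+\tfrac14Z_j(\alpha_{j-1}+\alpha_{j+1}),$$
$$\tau_j=\tau+\tfrac14(\kappa_j-\kappa_{j+1})\|\alpha_{j+1}\|_1\ \ge\ \tau .$$
Restricted optimality gives $\langle z_{j,l},u_j\rangle\le\tau_j$ for $l\in S$. Since $u_j-\theta\in\mathcal V$,
$$\langle z_{j,i},u_j\rangle-\tau_j\le\langle n_j^A,\theta\rangle+(\beta_j|S|-1)\tau_j=\langle n_j^A,\theta\rangle-\frac{\tau_j}{1+\kappa_j|S|}\le0 .$$
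Thus $\alpha$ satisfies the KKT conditions of the unrestricted problem. That problem is concave, so the claim follows.

**Queries miss the hidden directions.** Let $\tau'=\tau/(1+\kappa_0M)$. Call $(w,y)$ *uninformative* if both of the following hold:

- $|\langle v_i,\pi(w)\rangle|<\tau$;
- either $\|y\|>2$, or $|\langle n_j^A,y\rangle|<\tau'$ for all $A$ as above and all $j<J$.

The uninformative points form an open set on which flag $i$ is not raised. At such a point, consider $\tilde F_k$ at $(\pi(w),y)$. Replacing $x_i$ by $0$ changes neither $U$ nor any $\chi_A$, and $\chi_A=0$ whenever $i\in A$. If $\|y\|>2$, every $\chi_A$ vanishes. Otherwise (6) holds for all remaining $A$. Therefore $F_k=F_k^\circ$ on this open set for every $k\ne i$, and their gradients agree there too.

Under the conditioning, rotation invariance makes each of $v_i$ and $n_j^A$ uniform on a sphere in a subspace of dimension at least $\lfloor d/2\rfloor-JM\ge d/4$. A uniform unit vector $u$ in an $n$-dimensional subspace satisfies
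$$\Pr\big[|\langle u,z\rangle|\ge\epsilon\|z\|\big]\le2e^{-n\epsilon^2/2}$$
for every fixed $z\ne0$ and $0<\epsilon<1$ [4, Lemma 2.2]. We apply this with $\epsilon=\tau/(3B)$ and $\epsilon=\tau'/3$. Both satisfy $\epsilon^2\ge c/M^6$. Hence a fixed point is informative with probability at most $2(1+2^MJ)e^{-cd/M^6}$.

Now fix the algorithm's coins and run it on $(F_k^\circ)_{k\ne i}$. Its queries and output are at most $Q+1$ points determined by the conditioning. When $d\ge CM^6(M+\log Q)$, a union bound shows that all of them are uninformative with probability at least $1-1/(2M)$. On this event, induction on the queries shows that the run on $\mathcal D^{-i}$ is identical. Its output therefore does not raise flag $i$. ∎

### A.5 Proof of Theorem 1

Let $m=\rho_CM$ and $\mu=\rho^*M$, so that $1\le m\le\mu-2$. Choose
$$t=\big\lceil\min\{2m,(m+\mu)/2\}\big\rceil .$$
Then
$$t\le\mu,\qquad t\le3m,\qquad t-m\ge\min\Big\{m,\frac{\mu-m}2\Big\}\ge1,\qquad1-\frac{t-1}M\ge\frac{1-\rho_C}2 .$$
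Since $M/(M-t)\le M/(M-\mu)=\lambda$, the instance satisfies Assumption 2.

Replace each $F_k(\theta)$ by $\frac\Delta{4t}F_k(\theta/\sigma)$, with $\sigma$ chosen so that the smoothness bound of Lemma 1(a) becomes $L$. Assumption 1 now holds, diversity is unchanged, and squared gradients are multiplied by $cL\Delta/t$. Lemma 2 still applies, with flags read at $\theta/\sigma$.

For each fixed choice of secret vectors, apply stability to the event that flag $i$ is raised. Averaging over the vectors and using Lemma 2, the output on $\mathcal D$ raises flag $i$ with probability at most $\rho_C+1/(2M)$. The expected number of raised flags is thus at most $m+1/2$. By Markov's inequality, fewer than $t$ flags are raised with probability at least
$$1-\frac{m+1/2}t\ge\frac{t-m}{2t}.$$
By Lemma 1(c), the error averaged over the secret vectors is at least
$$\frac{c\,(1-\rho_C)^2L\Delta}{\log M}\cdot\frac{t-m}{t^2}.$$
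Finally,
$$\frac{t-m}{t^2}\ge\frac{\min\{m,\mu-m\}}{18m^2}\ge\frac1{18}\Big(\frac1m-\frac1\mu\Big).$$
Some choice of the secret vectors has error at least this average. ∎

## B Omitted Proofs for the Upper Bound

### B.1 Proof of Lemma 3

**Cohort mode.** Fix a cohort $S$ of size $K$, and let $g$ be its average gradient at $\theta$. Then $g-\nabla F=\sum_ka_k(\nabla F_k-\nabla F)$, where $a_k=\mathbf 1\{k\in S\}/K-1/M$ and $\sum_ka_k^2=1/K-1/M$. By Cauchy–Schwarz and Assumption 2,
$$\|g-\nabla F\|^2\le\omega\|\nabla F\|^2,\qquad\omega=(M/K-1)(\lambda-1).$$
Here $1-\omega=\lambda(K-\rho^*M)/K>0$. Smoothness gives
$$F(\theta-g/L)\le F(\theta)-\frac{\|\nabla F\|^2-\|g-\nabla F\|^2}{2L}\le F(\theta)-\frac{1-\omega}{2L}\|\nabla F\|^2 .$$
Summing over the $T$ steps proves the bound.

**Relay mode with $\lambda-1>1/160$.** As in [14], one step of size $1/(\lambda L)$ lowers $F$ by at least $\|\nabla F\|^2/(2\lambda L)$ in expectation. The error is therefore at most $2\lambda L\Delta/R$. This suffices, because $\lambda\log(1/\rho^*)\le\lambda/(\lambda-1)\le161$.

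**Relay mode with $\gamma:=\lambda-1\le1/160$.** Condition on the starting point $\theta_0$ of a round. Let $\theta_j$ be the drawn client's iterates, and $\bar\theta_j$ the iterates of gradient descent on $F$ from $\theta_0$ with step $1/L$. Put $W=\sum_{j<E}\|\nabla F(\bar\theta_j)\|^2$. Then
$$F(\bar\theta_E)\le F(\theta_0)-\frac W{2L},\qquad\|\nabla F(\bar\theta_E)\|\le2\|\nabla F(\bar\theta_{E-1})\|\le2\sqrt W .$$

Let $D_j=(\mathbb E\|\theta_j-\bar\theta_j\|^2)^{1/2}$. The points $\bar\theta_j$ do not depend on the drawn client, so Assumptions 1 and 2 give
$$D_{j+1}\le2D_j+\frac{\sqrt\gamma}L\|\nabla F(\bar\theta_j)\| .$$
Unrolling and applying Cauchy–Schwarz yields $L^2D_j^2\le\gamma4^jW/3$ for $j\le E$. Since $\gamma4^E\le1/40$,
$$\mathbb EF(\theta_E)\le F(\bar\theta_E)+2\sqrt W\,D_E+\frac L2D_E^2\le F(\theta_0)-\frac W{4L}.$$
Consequently,
$$\sum_{j<E}\mathbb E\|\nabla F(\theta_j)\|^2\le2W+2L^2\sum_{j<E}D_j^2\le3W\le12L\big(F(\theta_0)-\mathbb EF(\theta_E)\big).$$
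Summing over rounds bounds the error by $12L\Delta/(RE)$. Finally, $E\ge1$ and $1/\rho^*=\lambda/\gamma\le80\cdot4^{E+1}$, so $\log(1/\rho^*)\le CE$. ∎

### B.2 Proof of Theorem 2

The law of the mode does not depend on the data, so we may condition on it. Given that client $i$ was not drawn, the draws have the same law as draws from the remaining clients, and the run never accessed $F_i$. Given that it was drawn, Algorithm 2 produces a fresh run on $\mathcal D^{-i}$. In both cases the state has the required law, so unlearning is exact.

Client $i$ is drawn with probability at most $(qR+(1-q)K)/M$. We bound this probability and the ratio $q/R$ in three cases.

- If $m\ge m^*$, then $q=0$ and $K\le m$.
- If $m\le m^*/2$, then $q=1$ and $R=\lfloor m\rfloor\le m$. Also $q/R\le2/m\le4(1/m-1/m^*)$.
- If $m^*/2<m<m^*$, then $K=m^*$ and $qR+(1-q)K\le m^*(1-q/2)=m$. Also $R\ge m^*/3\ge m/3$, so $q/R\le6(1/m-1/m^*)$.

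Thus recomputation has probability at most $m/M=\rho_C$, and stability follows from the coupling inequality. Averaging the two bounds of Lemma 3 over the mode gives the error bound. ∎

### B.3 Proof of Corollary 1

The query count of Algorithm 1 does not depend on $d$, so we may take $T$ arbitrarily large in Theorem 2. If $\rho_C\ge\rho^*+1/M$, run the algorithm with parameter $m^*/M\le\rho_C$. The first error term vanishes, so $\mathcal E(\rho_C)=0$.

Now let $\mu=\rho^*M$ and $1\le m\le\mu-2$. Then
$$\frac1m-\frac1{m^*}\le\frac{\mu+1-m}{m\mu}\le\frac32\Big(\frac1m-\frac1\mu\Big),$$
which gives the upper bound. A family with $Q=2^{o(d)}$ meets the dimension condition of Theorem 1 for all large $d$, which gives the lower bound.

If $\lambda-1\le M^{-a}$, then $\log(1/\rho^*)\ge a\log M$ and $\rho_C\le\rho^*\le1/2$. The two bounds then agree up to a factor depending only on $a$. ∎
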